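# Minimal Model Reasoning from $\mathcal{EL}$ to $\mathcal{ALCIO}$: How Undecidable Is It?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Di Stefano, Manière, Ortiz and Šimkus showed that, under the unique name assumption, concept satisfiability in minimal models is undecidable for the description logic $\mathcal{EL}$, even without $\top$. In the same setting, we strengthen this theorem and determine the exact degree of the problem. Undecidability holds for a fixed $\top$-free TBox with a single role name, and for another fixed $\top$-free TBox without conjunction. On the other hand, in $\mathcal{ALCO}$ every concept that is satisfiable in a minimal model is satisfiable in a finite one. The problem is therefore $\Sigma^0_1$-complete from $\mathcal{EL}$ to $\mathcal{ALCO}$. Inverse roles make it much harder. For $\mathcal{ELI}$ it is $\Sigma^1_2$-complete if TBoxes are $\top$-free. If $\top$ is allowed and domains have arbitrary cardinality, it is many-one equivalent to satisfiability in full second-order logic. Both lower bounds hold for fixed TBoxes, and the first carries over to guarded tuple-generating dependencies of arity two.

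## 1 Introduction

A minimal model of a knowledge base contains no facts that could be dispensed with. Restricting attention to such models is the idea behind circumscription (McCarthy 1980). In *Description Logics (DLs)*, it lets us discard unsupported facts while still reasoning about unknown objects.

**Example 1.** Take the inclusion $\mathsf{Paper}\sqsubseteq\exists\mathsf{reviewedBy}.\mathsf{Referee}$ and the assertions $\mathsf{Paper}(p)$ and $\mathsf{Author}(ann)$. The concept $\mathsf{Author}\sqcap\mathsf{Referee}$ is satisfiable in a minimal model, because the unknown referee may be $ann$. This is no longer so once we add $\mathsf{reviewedBy}(p,bob)$ and $\mathsf{Referee}(bob)$.

Most work on circumscribed DLs allows predicates that are fixed or vary freely. In that setting, Bonatti, Lutz and Wolter (2009) showed that minimized roles lead to undecidability, and that one fixed role takes $\mathcal{ALC}$ outside the analytical hierarchy. We study the case in which *every* predicate is minimized. Here Di Stefano and Šimkus (2024) proved undecidability for an extension of $\mathcal{EL}$ with inverse roles and nominals.

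The strongest lower bound we know of is the main theorem of Di Stefano, Manière, Ortiz and Šimkus (2025): under the unique name assumption, concept satisfiability in minimal models is undecidable for $\mathcal{EL}$, even without $\top$. Their reduction uses seven role names, conjunction, and a TBox that depends on the instance. It leaves open whether the problem is decidable for each fixed TBox. It also comes with no upper bound, and there is much room above it. For first-order sentences, the existence of a countably infinite minimal model is $\Sigma^1_2$-complete (Schlipf 1987). Over arbitrary infinite domains, existence can depend on the continuum hypothesis (Schlipf 1986).

We keep the unique name assumption and make the following contributions.

- We show undecidability for a *fixed* $\top$-free $\mathcal{EL}$ TBox, that is, in data complexity. The TBox can be chosen to have a single role name. Alternatively, it can be chosen to have no conjunction (Theorem 1).
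- We prove that $\mathcal{ALCO}$ has the finite model property under the minimal model semantics (Theorem 2). The problem is thus $\Sigma^0_1$-complete for every DL from $\mathcal{EL}$ to $\mathcal{ALCO}$.
- With inverse roles and $\top$-free TBoxes, the problem is $\Sigma^1_2$-complete from $\mathcal{ELI}$ to $\mathcal{ELIO}_\bot$ (Theorem 3). The same holds for guarded tuple-generating dependencies of arity two (Corollary 3).
- With inverse roles and $\top$, the problem is many-one equivalent to second-order satisfiability, from $\mathcal{ELI}$ to $\mathcal{ALCIO}$ (Theorem 4). One $\mathcal{ELI}$ instance is equivalent to the continuum hypothesis (Corollary 2).

So the phenomena that Schlipf found in first-order logic already occur in a Horn DL without negation, nominals, fixed predicates or varying predicates.

## 2 Preliminaries

We use standard DL notation (Baader et al. 2017). $\mathcal{ALCIO}$ concepts are built from concept names, nominals $\{a\}$, $\top$ and $\bot$ by $\neg$, $\sqcap$, $\sqcup$, $\exists R$ and $\forall R$, where $R$ is a role name $r$ or its inverse $r^-$. Omitting inverses gives $\mathcal{ALCO}$. Omitting $\neg$, $\sqcup$ and $\forall$ instead gives $\mathcal{ELIO}_\bot$. The fragment of the latter without nominals and $\bot$ is $\mathcal{ELI}$, and $\mathcal{ELI}$ without inverses is $\mathcal{EL}$.

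A *knowledge base (KB)* $\mathcal K=(\mathcal T,\mathcal A)$ consists of a finite TBox of inclusions $C\sqsubseteq D$ and a finite ABox of assertions $A(a)$ and $r(a,b)$, where $A$ and $r$ are names. An $\mathcal{ELIO}_\bot$ TBox is *$\top$-free* if $\top$ does not occur in it.

We view an interpretation as a non-empty domain, of any cardinality, with a set of *facts* $A(d)$ and $r(d,e)$. Only the individual names in the input are interpreted. We make the *unique name assumption* and identify individuals with the elements they denote. Without this assumption, the problem below is tractable for $\mathcal{ELI}$ (Di Stefano et al. 2025).

**Definition 1.** A *submodel* of a model $\mathcal I$ of $\mathcal K$ is a model of $\mathcal K$ with the same domain and individuals whose facts all belong to $\mathcal I$. The model $\mathcal I$ is *minimal* if it is its only submodel.

MinModSat asks, for a KB $\mathcal K$ and a concept $C$ of the same DL, whether $C^{\mathcal I}\ne\emptyset$ in some minimal model $\mathcal I$ of $\mathcal K$. For a TBox $\mathcal T$, we write MinModSat$(\mathcal T)$ for the set of ABoxes $\mathcal A$ such that the concept name $\mathsf{Goal}$ is satisfiable in a minimal model of $(\mathcal T,\mathcal A)$. Hardness refers to computable many-one reductions. We work in ZFC.

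Every finite model has a minimal submodel. We also use the following observation.

**Lemma 1.** *Let $\mathcal I$ be a minimal model of an $\mathcal{ELI}$ KB $(\mathcal T,\mathcal A)$.*

1. *A predicate that occurs on no right-hand side of $\mathcal T$ has only the facts in $\mathcal A$.*
2. *Suppose that $\mathsf{Goal}$ does not occur in $\mathcal A$, and occurs on a right-hand side only in $C\sqsubseteq\mathsf{Goal}$. If $\mathsf{Goal}^{\mathcal I}\neq\emptyset$, then $C^{\mathcal I}\ne\emptyset$.*

*Proof.* Deleting facts can only shrink left-hand sides. So deleting the additional facts in (1), or all $\mathsf{Goal}$ facts when $C^{\mathcal I}=\emptyset$ in (2), gives a submodel. ∎

## 3 Undecidability with a Fixed TBox

**Theorem 1.** *There are $\top$-free $\mathcal{EL}$ TBoxes $\mathcal T_1$ and $\mathcal T_2$ with the following properties.*

1. *$\mathcal T_1$ has a single role name, and MinModSat$(\mathcal T_1)$ is $\Sigma^0_1$-hard, even for ABoxes with no other role name.*
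2. *$\mathcal T_2$ contains no conjunction, and MinModSat$(\mathcal T_2)$ is $\Sigma^0_1$-hard.*

A *tiling system* is a triple $P=(T,H,V)$ with $T$ finite and $H,V\subseteq T^2$. A *torus* for $P$ consists of a finite non-empty set $G$, commuting permutations $h,v$ of $G$, and a map $\tau:G\to T$ such that
$$(\tau(x),\tau(h(x)))\in H\quad\text{and}\quad(\tau(x),\tau(v(x)))\in V\qquad\text{for all }x\in G.$$
A torus yields the doubly periodic tiling $(i,j)\mapsto\tau(h^iv^j(x))$ of $\mathbb Z^2$. Conversely, a doubly periodic tiling yields a torus by reducing modulo its periods. The existence of such a tiling is $\Sigma^0_1$-complete (Gurevich and Koryakov 1972; see also Jeandel 2010), and we reduce from this problem.

Both reductions use *flooding*, the form of saturation (Eiter and Gottlob 1995) employed by Di Stefano et al. (2025). A marker must be placed on some element, and a submodel may choose where. If the marked element passes a test, markers are spread everywhere. A flooded model can therefore be minimal only if every element passes. From Di Stefano et al. we also take the use of a marker to close grid cells, choices made by pointing to individuals, and the idea of excluding an unwanted fact by letting it open a trivial submodel.

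### 3.1 One Role Name

With only one role $r$, the purpose of an edge must be read off its target. We call the following concept names *sorts*:
$$\mathsf{Root},\ \mathsf{List},\ \mathsf{Cell},\ \mathsf{Hor},\ \mathsf{Ver},\ \mathsf{Tile},\ \mathsf{Right},\ \mathsf{Up}.$$
In the intended model, a cyclic list through an individual $b$ enumerates the cells of a torus. Each cell points to its tile, and reaches its two neighbors through elements of sorts $\mathsf{Hor}$ and $\mathsf{Ver}$.

**The ABox.** $\mathcal A_P$ contains $\mathsf{Root}(a)$, $r(a,a)$ and $\mathsf{First}(b)$. For each $t\in T$ it has individuals $t,t^H,t^V$ and the assertions
$$\mathsf{Tile}(t),\quad\mathsf{Right}(t^H),\quad\mathsf{Up}(t^V),\quad r(t,t^H),\quad r(t,t^V).$$
It also contains $r(t^H,t')$ for $(t,t')\in H$, and $r(t^V,t')$ for $(t,t')\in V$.

**The TBox.** Write $\langle S\rangle C$ for $\exists r.(S\sqcap C)$. Abbreviate $\langle\mathsf{Hor}\rangle\langle\mathsf{Cell}\rangle$ by $\langle h\rangle$ and $\langle\mathsf{Ver}\rangle\langle\mathsf{Cell}\rangle$ by $\langle v\rangle$. Let
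$$\mathit{Test}=\mathsf{Cell}\sqcap\langle v\rangle\big(\langle h\rangle\mathsf X\sqcap\langle\mathsf{Tile}\rangle\langle\mathsf{Right}\rangle\exists r.\mathsf X\big)\sqcap\langle h\rangle\big(\langle v\rangle\mathsf X\sqcap\langle\mathsf{Tile}\rangle\langle\mathsf{Up}\rangle\exists r.\mathsf X\big).$$
Let $E$ consist of the pairs $(\mathsf{List},\mathsf{List})$, $(\mathsf{List},\mathsf{Cell})$, $(\mathsf{Cell},\mathsf{Hor})$, $(\mathsf{Cell},\mathsf{Ver})$, $(\mathsf{Cell},\mathsf{Tile})$, $(\mathsf{Hor},\mathsf{Any})$ and $(\mathsf{Ver},\mathsf{Any})$. Note that $\mathsf{Any}$ is not a sort. The TBox $\mathcal T_1$ is the following, where $(S,S')$ ranges over $E$ and $S_1,S_2$ range over distinct sorts.

$$\mathsf{Root}\sqsubseteq\exists r.\mathsf{Go}\qquad\mathsf{First}\sqcap\mathsf{Go}\sqsubseteq\mathsf{List}\sqcap\exists r.\mathsf X\tag{1}$$
$$S\sqsubseteq\exists r.S'\qquad S\sqcap\mathsf{Flood}\sqsubseteq\langle S'\rangle\mathsf{Flood}\tag{2}$$
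$$S_1\sqcap S_2\sqsubseteq\mathsf{Err}\qquad\exists r.\mathsf{Err}\sqsubseteq\mathsf{Err}\qquad\mathsf{Err}\sqsubseteq\mathsf{Go}\tag{3}$$
$$\mathsf{List}\sqcap\mathsf X\sqsubseteq\exists r.\mathsf X\qquad\mathsf{Cell}\sqcap\mathsf X\sqsubseteq\langle\mathsf{Tile}\rangle\mathsf X\tag{4}$$
$$\mathsf{First}\sqcap\mathsf X\sqsubseteq\mathsf{Flood}\qquad\mathit{Test}\sqsubseteq\mathsf{Flood}\tag{5}$$
$$\exists r.\mathsf{Flood}\sqsubseteq\mathsf{Flood}\qquad\mathsf{Flood}\sqsubseteq\mathsf X\qquad\mathsf{First}\sqcap\mathsf{Flood}\sqsubseteq\mathsf{Goal}\tag{6}$$

**Claim 1.** *If $P$ has a torus, then $\mathcal A_P\in$ MinModSat$(\mathcal T_1)$.*

*Proof.* Let $G=\{x_0,\dots,x_{m-1}\}$. Take new elements $\ell_1,\dots,\ell_{m-1}$ and $x^H,x^V$ for $x\in G$, and put $\ell_0=\ell_m=b$. Let $\mathcal M$ consist of $\mathcal A_P$ and the following facts:

- $r(a,b)$, $\mathsf{Go}(b)$ and $\mathsf{Goal}(b)$;
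- $\mathsf{List}(\ell_i)$, $r(\ell_i,\ell_{i+1})$ and $r(\ell_i,x_i)$ for $i<m$;
- $\mathsf{Cell}(x)$, $\mathsf{Any}(x)$, $\mathsf{Hor}(x^H)$, $\mathsf{Ver}(x^V)$ and the edges $x\to x^H\to h(x)$, $x\to x^V\to v(x)$ and $x\to\tau(x)$, for $x\in G$;
- $\mathsf{Flood}$ and $\mathsf X$ on every element.

This is a finite model. Let $\mathcal J$ be a minimal submodel. By (1), it contains $\mathsf{Go}(b)$ and $\mathsf{List}(b)$. Each requirement $S\sqsubseteq\exists r.S'$ has exactly one witness in $\mathcal M$ at each element of sort $S$. Hence $\mathcal J$ contains all sort facts and all edges of $\mathcal M$.

If no cell has $\mathsf X$ in $\mathcal J$, then (1) and (4) give $\mathsf X(\ell_1),\dots,\mathsf X(\ell_m)$, and (5) gives $\mathsf{Flood}(b)$. If a cell $x$ has $\mathsf X$, then so does $\tau(x)$, and $\mathit{Test}$ holds at $h^{-1}v^{-1}(x)$. This cell is reachable from $b$, so (5) and (6) again give $\mathsf{Flood}(b)$. In both cases $\mathsf{Goal}(b)\in\mathcal J$. ∎

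For the converse, fix a minimal model $\mathcal I$ of $(\mathcal T_1,\mathcal A_P)$ with $\mathsf{Goal}^{\mathcal I}\neq\emptyset$.

**Claim 2.** *$\mathcal I$ contains $\mathsf{Flood}(b)$, $r(a,b)$, $\mathsf{Go}(b)$ and $\mathsf{List}(b)$. No element reachable from $a$ has two sorts.*

*Proof.* Lemma 1 gives $\mathsf{First}^{\mathcal I}=\{b\}$ and $\mathsf{Flood}(b)$. If $a$ had a successor $e\ne b$ in $\mathsf{Go}^{\mathcal I}$, then $\mathcal A_P\cup\{r(a,e),\mathsf{Go}(e)\}$ would be a submodel without $\mathsf{Goal}$. So $b$ is the only such successor, and (1) gives the other three facts. Since $r(a,a)\in\mathcal A_P$, we also get $\mathsf{Go}(a)\notin\mathcal I$. The last statement follows by (3). ∎

**Claim 3.** *$P$ has a torus.*

*Proof.* For $(S,S')\in E$ and each $d\in(S\sqcap\mathsf{Flood})^{\mathcal I}$ reachable from $a$, choose a successor $f_{S'}(d)\in(S'\sqcap\mathsf{Flood})^{\mathcal I}$. Let $\mathcal J_0$ be the least set of facts that contains $\mathcal A_P$, $r(a,b)$, $\mathsf{Go}(b)$ and $\mathsf{List}(b)$, and is closed under the following rule: if $S(d)\in\mathcal J_0$ and $(S,S')\in E$, add $r(d,f_{S'}(d))$ and $S'(f_{S'}(d))$. By induction, the rule is applied only to elements that are reachable from $a$ and have $\mathsf{Flood}$ in $\mathcal I$. So $\mathcal J_0$ is well defined and contained in $\mathcal I$.

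By Claim 2, every element has at most one sort in $\mathcal J_0$. Hence the successors in $\mathcal J_0$ of an element of sort $\mathsf{List}$, $\mathsf{Cell}$, $\mathsf{Hor}$ or $\mathsf{Ver}$ are exactly its chosen witnesses. An element of sort $\mathsf{Tile}$, $\mathsf{Right}$ or $\mathsf{Up}$ has only its successors from $\mathcal A_P$, if any.

Let $\ell_0=b$, $\ell_{i+1}=f_{\mathsf{List}}(\ell_i)$ and $G=\mathsf{Cell}^{\mathcal J_0}=\{f_{\mathsf{Cell}}(\ell_i)\mid i\ge0\}$. For $x\in G$ put
$$h(x)=f_{\mathsf{Any}}(f_{\mathsf{Hor}}(x)),\qquad v(x)=f_{\mathsf{Any}}(f_{\mathsf{Ver}}(x)),\qquad\tau(x)=f_{\mathsf{Tile}}(x).$$
All chosen witnesses have $\mathsf X$ in $\mathcal I$, by (6).

Suppose that $\ell_i\neq b$ for all $i\geq1$. Then $\mathcal J_0\cup\{\mathsf X(\ell_i)\mid i\ge1\}$ is a submodel without $\mathsf{Goal}$, because $\mathit{Test}$ requires a cell with $\mathsf X$. So there is a least $m\ge1$ with $\ell_m=b$, and $G$ is finite.

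Now take $x=f_{\mathsf{Cell}}(\ell_i)$ with $i<m$, and consider
$$\mathcal J_x=\mathcal J_0\cup\{\mathsf X(\ell_1),\dots,\mathsf X(\ell_i),\mathsf X(x),\mathsf X(\tau(x))\}\subsetneq\mathcal I.$$
It satisfies every inclusion except possibly $\mathit{Test}\sqsubseteq\mathsf{Flood}$. By minimality, $\mathit{Test}$ holds at some $y\in G$ in $\mathcal J_x$. The only cell with $\mathsf X$ is $x$, and the only element of sort $\mathsf{Tile}$ with $\mathsf X$ is $\tau(x)$. The above description of successors therefore gives
$$h(y),v(y)\in G,\quad h(v(y))=x=v(h(y)),\quad(\tau(v(y)),\tau(x))\in H,\quad(\tau(h(y)),\tau(x))\in V.$$

Fix one such $y$ for each $x$. The map $x\mapsto y$ is injective, so it is a permutation of the finite set $G$. Thus the displayed conditions hold for every $y\in G$, with $x=h(v(y))$. It follows that $h$ and $v$ map $G$ into $G$ and commute. Their composition is onto, so both are permutations. Every element of $G$ is then of the form $v(y)$, and also of the form $h(y')$. This yields the two tiling conditions. ∎

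This proves the first part of Theorem 1.

### 3.2 No Conjunction

We now replace conjunction by a sequence of tests, each of which starts only when the previous one has succeeded. A single edge of a role $\mathsf{self}$ brings every test back to the marked element.

**The ABox.** $\mathcal A'_P$ contains
$$\mathsf{Root}(a),\quad\mathsf{home}(a,a),\quad\mathsf O_0(o_0),\quad\mathsf O_1(o_1),\quad\mathsf g_0(a,o_1),\quad\mathsf g_1(a,o_0),$$
together with $\mathsf{right}(t,t')$ for $(t,t')\in H$ and $\mathsf{up}(t,t')$ for $(t,t')\in V$.

**The TBox.** Throughout, $i\in\{0,1\}$. The first inclusions of $\mathcal T_2$ generate a list, with $f\in\{\mathsf h,\mathsf v,\mathsf{tile}\}$ in (8). They also start a walk along the list, in which picking $o_0$ means "move on" and picking $o_1$ means "stop".

$$\mathsf{Root}\sqsubseteq\exists\mathsf g_0.\mathsf K_0\qquad\exists\mathsf g_0.\mathsf O_0\sqsubseteq\exists\mathsf g_1.\mathsf K_1\qquad\mathsf K_i\sqsubseteq\mathsf{Any}\tag{7}$$
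$$\exists\mathsf g_1.\mathsf O_1\sqsubseteq\mathsf N\qquad\mathsf N\sqsubseteq\exists\mathsf{nxt}.\mathsf N\qquad\mathsf N\sqsubseteq\exists f.\mathsf{Any}\tag{8}$$
$$\exists\mathsf g_1.\mathsf O_1\sqsubseteq\exists\mathsf{pick}.\mathsf{Any}\qquad\mathsf Q\sqsubseteq\exists\mathsf{pick}.\mathsf{Any}\tag{9}$$
$$\exists\mathsf{pick}.\mathsf O_0\sqsubseteq\exists\mathsf{nxt}.\mathsf Q\qquad\exists\mathsf{pick}.\mathsf O_1\sqsubseteq\mathsf X_0\tag{10}$$

The tests are:

$$\exists\mathsf h.\mathsf X_0\sqsubseteq\exists\mathsf h.\mathsf X_1\qquad\exists\mathsf v.\mathsf X_1\sqsubseteq\exists\mathsf v.\mathsf X_2\qquad\mathsf X_2\sqsubseteq\exists\mathsf{self}.\mathsf{Any}\tag{11}$$
$$\exists\mathsf{self}.\mathsf X_2\sqsubseteq\exists\mathsf h.\exists\mathsf v.\mathsf X_3\tag{12}$$
$$\exists\mathsf{self}.\exists\mathsf v.\exists\mathsf h.\mathsf X_3\sqsubseteq\exists\mathsf h.\exists\mathsf{tile}.\mathsf X_4\tag{13}$$
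$$\exists\mathsf{self}.\exists\mathsf{tile}.\exists\mathsf{right}.\mathsf X_4\sqsubseteq\exists\mathsf v.\exists\mathsf{tile}.\mathsf X_5\tag{14}$$
$$\exists\mathsf{self}.\exists\mathsf{tile}.\exists\mathsf{up}.\mathsf X_5\sqsubseteq\mathsf{Flood}\qquad\exists\mathsf{home}.\mathsf Q\sqsubseteq\mathsf{Flood}\tag{15}$$

Let $F=\{\mathsf{nxt},\mathsf h,\mathsf v,\mathsf{tile},\mathsf{self}\}$. The remaining inclusions, for $f\in F$ and $B\in\{\mathsf N,\mathsf{Any},\mathsf Q,\mathsf X_0,\dots,\mathsf X_5\}$, are:

$$\exists\mathsf{nxt}.\mathsf{Flood}\sqsubseteq\mathsf{Flood}\qquad\exists\mathsf{home}.\mathsf{Flood}\sqsubseteq\mathsf{Goal}\tag{16}$$
$$\mathsf{Flood}\sqsubseteq B\qquad\mathsf{Flood}\sqsubseteq\exists f.\mathsf{Flood}\qquad\mathsf{Flood}\sqsubseteq\exists\mathsf{pick}.\mathsf K_i\tag{17}$$

**Claim 4.** *$P$ has a torus iff $\mathcal A'_P\in$ MinModSat$(\mathcal T_2)$.*

*Proof.* $(\Rightarrow)$ Take a torus with $a\in G$, and use the domain $G\uplus T\uplus\{o_0,o_1\}$. Add to the ABox the facts $\mathsf g_i(a,o_i)$, $\mathsf K_i(o_i)$, $\mathsf{Any}(o_i)$ and $\mathsf{Goal}(a)$. On $G$, interpret $\mathsf h,\mathsf v,\mathsf{tile}$ by $h,v,\tau$, let $\mathsf{self}$ be the identity, and let $\mathsf{nxt}$ be a single cycle through all of $G$. On $T$, let all roles in $F$ be the identity. Give every element of $G\cup T$ the concept $\mathsf{Flood}$, all the concepts $B$, and $\mathsf{pick}$-edges to $o_0$ and $o_1$.

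This is a finite model. Let $\mathcal J$ be a minimal submodel. By (7) and (8), it contains $\mathsf g_1(a,o_1)$ and all $\mathsf{nxt}$-, $\mathsf h$-, $\mathsf v$- and $\mathsf{tile}$-edges leaving $G$. By (9) and (10), either some $x\in G$ has $\mathsf X_0$, or $\mathsf Q$ travels around the cycle to $a$. In the second case, (15) gives $\mathsf{Flood}(a)$. In the first, (11)–(15) give in turn
$$\mathsf X_1(x),\ \ \mathsf X_2(x),\ \ \mathsf{self}(x,x),\ \ \mathsf X_3(v(h(x))),\ \ \mathsf X_4(\tau(h(x))),\ \ \mathsf X_5(\tau(v(x))),\ \ \mathsf{Flood}(x).$$
In both cases (16) yields $\mathsf{Goal}(a)$.

$(\Leftarrow)$ Let $\mathcal I$ be a minimal model with $\mathsf{Goal}^{\mathcal I}\ne\emptyset$. By Lemma 1, $\mathsf{Flood}(a)\in\mathcal I$.

Suppose that $a$ has a $\mathsf g_0$-successor $e\neq o_0$ in $\mathsf K_0^{\mathcal I}$. Then the ABox together with $\mathsf g_0(a,e)$, $\mathsf K_0(e)$ and $\mathsf{Any}(e)$ is a submodel without $\mathsf{Goal}$. So $\mathcal I$ contains these three facts for $e=o_0$, and $\mathsf K_0(o_1)\notin\mathcal I$. Keeping them and repeating the argument for $\mathsf g_1$, we find that $\mathcal I$ contains $\mathsf g_1(a,o_1)$ and $\mathsf K_1(o_1)$, but not $\mathsf K_1(o_0)$.

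Using (17), choose for each $d\in\mathsf{Flood}^{\mathcal I}$ and $f\in F$ an $f$-successor $f(d)\in\mathsf{Flood}^{\mathcal I}$. Also choose $\mathsf{pick}$-successors $k_i(d)\in\mathsf K_i^{\mathcal I}$. We have just seen that $k_0(d)\neq o_1$ and $k_1(d)\ne o_0$. Let $d_j=\mathsf{nxt}^j(a)$ and $G=\{d_j\mid j\geq0\}$.

For a map $\lambda:\mathsf{Flood}^{\mathcal I}\to\{0,1\}$, let $\mathcal J_\lambda$ be the closure of the ABox under (7)–(14), read as rules. As witnesses at $d$ we always use $o_i$ for $\mathsf g_i$, $f(d)$ for $f\in F$, and $k_{\lambda(d)}(d)$ for $\mathsf{pick}$. By induction, new edges leave only elements of $\mathsf{Flood}^{\mathcal I}$, and by (7) and (17) all new facts belong to $\mathcal I$. Since $\mathcal J_\lambda$ has no $\mathsf{Flood}$ facts, it satisfies (16) and (17) and differs from $\mathcal I$. By minimality, one of the two left-hand sides in (15) is non-empty in $\mathcal J_\lambda$.

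If $\lambda$ is constantly $0$, no $\mathsf X_j$ is ever derived, so $\mathsf Q(a)$ must be. Hence $d_m=a$ for some least $m\ge1$, and $G$ consists of the distinct elements $d_0,\dots,d_{m-1}$.

Now fix $x=d_j$ with $j<m$, and let $\lambda$ be $1$ exactly at $x$. Then $\mathsf Q$ can be derived only at $d_1,\dots,d_j$, so not at $a$, and $\mathsf X_0$ only at $x$. Therefore the first left-hand side in (15) is non-empty. All rules in (11)–(14) must then have fired, and their first applications occur in the listed order.

The roles in $F$ are functional in $\mathcal J_\lambda$. So $\mathsf X_1$ and $\mathsf X_2$ hold only at $x$, and the only $\mathsf{self}$-edge leaves $x$. Before (12) fires, $\mathsf h$- and $\mathsf v$-edges leave only elements of $G$. Thus (11) shows $x\in\mathsf h(G)\cap\mathsf v(G)$, and (12) shows $\mathsf{self}(x)=x$. Rules (12)–(14) fire only at $x$, so $\mathsf X_3,\mathsf X_4,\mathsf X_5$ hold only at $\mathsf v(\mathsf h(x))$, $\mathsf{tile}(\mathsf h(x))$ and $\mathsf{tile}(\mathsf v(x))$, respectively. The left-hand sides of (13)–(15) now say that
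$$\mathsf h(\mathsf v(x))=\mathsf v(\mathsf h(x)),\qquad(\mathsf{tile}(x),\mathsf{tile}(\mathsf h(x)))\in H,\qquad(\mathsf{tile}(x),\mathsf{tile}(\mathsf v(x)))\in V.$$
This holds for every $x\in G$. Since $G$ is finite and contained in both $\mathsf h(G)$ and $\mathsf v(G)$, the two maps permute $G$. We have found a torus. ∎

This completes the proof of Theorem 1.

## 4 Compactness to the Rescue

The reductions above produce finite models, as does that of Di Stefano et al. (2025). We show that finite models always suffice in the absence of inverse roles, even with all Boolean operators and nominals. The proof combines propositional compactness with the standard filtration construction.

**Theorem 2.** *If an $\mathcal{ALCO}$ concept is satisfiable in a minimal model of an $\mathcal{ALCO}$ KB, then it is satisfiable in a finite minimal model of that KB.*

*Proof.* Let $\mathcal I$ be a minimal model of $\mathcal K=(\mathcal T,\mathcal A)$, and let $d_0\in C^{\mathcal I}$. By minimality, predicates outside $\mathcal K$ are empty. Write $\mathcal T$ as $\top\sqsubseteq C_{\mathcal T}$ with $C_{\mathcal T}$ in negation normal form, and let $\Sigma$ be the set of subconcepts of $C_{\mathcal T}$.

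*Step 1: every element has finitely many successors.* Keep all concept facts of $\mathcal I$ and the edges of $\mathcal A$. For each $\exists r.D\in\Sigma$ and each element satisfying it, keep one witnessing edge. Delete all other edges, and call the result $\mathcal I'$. Induction gives $D^{\mathcal I}\subseteq D^{\mathcal I'}$ for all $D\in\Sigma$. So $\mathcal I'$ is a submodel, and $\mathcal I'=\mathcal I$.

*Step 2: a finite part of $\mathcal I$ forces $C$.* Treat the facts of $\mathcal I$ as propositional variables, so that truth assignments are subsets $\mathcal J$ of $\mathcal I$. For each element $d$ and concept $D$ we define a formula $[d:D]$ that expresses $d\in D^{\mathcal J}$. The formula $[d:A]$ is the variable $A(d)$ if this is a fact of $\mathcal I$, and false otherwise. Nominals, $\top$ and $\bot$ become truth values. Boolean operators are translated as themselves, $\forall r$ is read as $\neg\exists r\neg$, and
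$$[d:\exists r.D]=\bigvee_{e\,:\,r(d,e)\in\mathcal I}\big(r(d,e)\wedge[e:D]\big).$$
This disjunction is finite by Step 1.

The assignments satisfying $\mathcal A\cup\{[d:C_{\mathcal T}]\mid d\in\Delta^{\mathcal I}\}$ are the submodels of $\mathcal I$, and $\mathcal I$ is the only one. So this set entails $[d_0:C]$. By compactness, there is a finite set $E\subseteq\Delta^{\mathcal I}$ such that
$$\mathcal A\cup\{[d:C_{\mathcal T}]\mid d\in E\}\models[d_0:C].\tag{18}$$
We may assume that $E$ contains $d_0$ and all individuals.

*Step 3: filtration outside that part.* Let $m$ bound the quantifier depth of $C$ and $C_{\mathcal T}$. Let $E_j$ be the finite set of elements reachable from $E$ in at most $j$ steps. Put $d\sim e$ if $d=e$, or if both lie outside $E_m$ and satisfy the same members of $\Sigma$. Let $\mathcal M$ be the image of $\mathcal I$ under the quotient map $d\mapsto\bar d$. It is finite and keeps the individuals distinct.

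By induction, $d\in D^{\mathcal I}$ implies $\bar d\in D^{\mathcal M}$ for all $D\in\Sigma$. We spell out the case $\forall r.D$. An edge $r(\bar d,\bar e)$ is the image of some $r(d',e')$ with $d'\sim d$. Then $d'$ satisfies $\forall r.D$, so $e'\in D^{\mathcal I}$, and the induction hypothesis applies to $e'$. Hence $\mathcal M$ is a model of $\mathcal K$. Let $\mathcal J$ be a minimal submodel of $\mathcal M$.

Identify each $d\in E_m$ with $\bar d$. These elements have the same concept facts in $\mathcal I$ and $\mathcal M$, and those in $E_j$ for $j<m$ have the same outgoing edges. Make a variable true iff its arguments lie in $E_m$ and it is a fact of $\mathcal J$. By induction, for $D$ of depth at most $j\le m$ and $d\in E_{m-j}$, this assignment satisfies $[d:D]$ iff $d\in D^{\mathcal J}$. It therefore satisfies the premises of (18), and so $d_0\in C^{\mathcal J}$. ∎

Finite minimal models can be enumerated effectively. Together with Theorem 1, this gives the exact degree.

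**Corollary 1.** *MinModSat is $\Sigma^0_1$-complete for every DL from $\mathcal{EL}$ to $\mathcal{ALCO}$. So are MinModSat$(\mathcal T_1)$ and MinModSat$(\mathcal T_2)$.*

## 5 Inverse Roles Make It Worse

The argument above has no analogue for predecessors. An element of a minimal model may have infinitely many incoming $u$-edges, each needed by its source. At such an element, $\exists u^-.Z$ is an infinite disjunction. We now determine what this costs.

**Theorem 3.** *For $\top$-free TBoxes, MinModSat is $\Sigma^1_2$-complete in every DL from $\mathcal{ELI}$ to $\mathcal{ELIO}_\bot$. There is a $\top$-free $\mathcal{ELI}$ TBox $\mathcal T_3$ such that MinModSat$(\mathcal T_3)$ is $\Sigma^1_2$-hard.*

Let SOSat be the set of second-order sentences that have a model under the standard semantics.

**Theorem 4.** *MinModSat is many-one equivalent to SOSat in every DL from $\mathcal{ELI}$ to $\mathcal{ALCIO}$. There is an $\mathcal{ELI}$ TBox $\mathcal T_4$, with a single occurrence of $\top$, such that SOSat reduces to MinModSat$(\mathcal T_4)$.*

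Both lower bounds go through modal frame validity. A *frame* $\mathfrak F$ over a finite set $\mathcal R$ of role names is a non-empty set $W$ with a binary relation $R^{\mathfrak F}$ for each $R\in\mathcal R$. We evaluate $\mathcal{ALC}^U$ concepts in frames. These have no nominals or inverses, and may use, besides $\mathcal R$, a role $U$ that denotes $W\times W$. A concept is *valid* in $\mathfrak F$ if it holds at every element under every valuation of its concept names. A frame *contains* a finite set $\mathcal B$ of role assertions if the individuals of $\mathcal B$ are distinct elements of $W$ and the assertions are true.

### 5.1 From Frames to Minimal Models

**Proposition 1.** *For every $\mathcal{ALC}^U$ concept $\alpha$ over $\mathcal R$ there are a $\top$-free $\mathcal{ELI}$ TBox $\mathcal T_\alpha$, a concept name $\mathsf N$, and a computable map $\mathcal B\mapsto\mathcal A_{\mathcal B}$ such that:*

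1. *$\mathcal A_{\mathcal B}\in$ MinModSat$(\mathcal T_\alpha)$ iff $\alpha$ is valid in a countably infinite frame containing $\mathcal B$;*
2. *$\mathcal A_{\mathcal B}\in$ MinModSat$(\mathcal T_\alpha\cup\{\top\sqsubseteq\mathsf N\})$ iff $\alpha$ is valid in an infinite frame containing $\mathcal B$.*

The KB uses the role names $\mathsf u,\mathsf p,\mathsf q,\mathsf s,\mathsf c$ and $\mathsf b_R$ for $R\in\mathcal R$, which we call *pointers*. An element codes the pair formed by its $\mathsf p$- and $\mathsf q$-successors. It declares this pair to be in $R$ by a $\mathsf b_R$-edge to an individual $o_1$. The pointer $\mathsf c$ selects a disjunct, and $\mathsf s$ serves to generate elements. A second individual $o_0$ acts as a spy point in the sense of Blackburn and Seligman (1995): the frame consists of its $\mathsf u$-predecessors.

**The ABox.** $\mathcal A_{\mathcal B}$ contains $\mathsf O_0(o_0)$ and $\mathsf O_1(o_1)$. For each $\beta=R(d,d')$ in $\mathcal B$, it has a new individual $e_\beta$ with $\mathsf p(e_\beta,d)$, $\mathsf q(e_\beta,d')$ and $\mathsf b_R(e_\beta,o_1)$. It also contains $\mathsf N(d)$ and $\mathsf u(d,o_0)$ for each of its individuals $d$.

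**The TBox.** Let $\gamma$ be the negation normal form of $\neg\alpha$. The *markers* are the concept names $\mathsf Z$ and $\mathsf{Clash}$, and $\mathsf M_D$ and $\mathsf S_D$ for the subconcepts $D$ of $\gamma$. Here $A$ counts as a subconcept of $\neg A$. Abbreviate
$$\mathit{In}=\exists\mathsf u.\mathsf O_0,\qquad\mathit{Opt}_i=\exists\mathsf p^-.(\mathit{In}\sqcap\exists\mathsf c.\mathsf O_i).$$
For all pointers $f$ and markers $B$, the TBox $\mathcal T_\alpha$ contains

$$\mathsf N\sqsubseteq\exists f.\mathsf N\qquad\mathsf O_0\sqsubseteq\exists\mathsf u^-.\mathsf Z\tag{19}$$
$$\mathsf O_0\sqcap\exists\mathsf u^-.(\mathsf Z\sqcap\mathit{Opt}_0\sqcap\mathit{Opt}_1)\sqsubseteq\exists\mathsf u^-.\mathsf M_\gamma\tag{20}$$
$$\mathsf O_0\sqcap\exists\mathsf u^-.\mathsf{Clash}\sqsubseteq\mathsf{Goal}\qquad\exists\mathsf u.\mathsf{Goal}\sqsubseteq B.\tag{21}$$

It also contains the following *tableau inclusions* for each subconcept $D$ of $\gamma$.

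| $D$ | Inclusions |
|---|---|
| $\bot$ | $\mathsf M_D\sqsubseteq\mathsf{Clash}$ |
| $\neg A$ | $\mathsf M_D\sqcap\mathsf M_A\sqsubseteq\mathsf{Clash}$ |
| $D_0\sqcap D_1$ | $\mathsf M_D\sqsubseteq\mathsf M_{D_0}\sqcap\mathsf M_{D_1}$ |
| $D_0\sqcup D_1$ | $\mathsf M_D\sqsubseteq\exists\mathsf p^-.\mathsf S_D$, and $\exists\mathsf p^-.(\mathsf S_D\sqcap\exists\mathsf c.\mathsf O_i)\sqsubseteq\mathsf M_{D_i}$ for $i=0,1$ |
| $\exists R.C$, $R\in\mathcal R$ | $\mathsf M_D\sqsubseteq\exists\mathsf p^-.(\mathsf S_D\sqcap\exists\mathsf q.\mathsf M_C)$ and $\mathsf S_D\sqcap\exists\mathsf b_R.\mathsf O_0\sqsubseteq\mathsf{Clash}$ |
| $\forall R.C$, $R\in\mathcal R$ | $\mathit{In}\sqcap\exists\mathsf q^-.(\mathit{In}\sqcap\exists\mathsf b_R.\mathsf O_1\sqcap\exists\mathsf p.\mathsf M_D)\sqsubseteq\mathsf M_C$ |
| $\exists U.C$ | $\mathsf M_D\sqsubseteq\exists\mathsf u.\exists\mathsf u^-.\mathsf M_C$ |
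| $\forall U.C$ | $\exists\mathsf u.\exists\mathsf u^-.\mathsf M_D\sqsubseteq\mathsf M_C$ |

The idea is that a submodel can avoid the flooding in (21) only by describing a valuation that refutes $\alpha$. The next lemma accounts for the difference between the two parts of the proposition. Call an element *idle* if it is not an individual and occurs in no fact.

**Lemma 2.** *Let $\mathcal I$ be a minimal model of an $\mathcal{ELIO}_\bot$ KB with a $\top$-free TBox. All but countably many elements of $\mathcal I$ are idle. Removing idle elements leaves a minimal model, as long as the domain stays non-empty.*

*Proof.* Idle elements satisfy no $\top$-free concept, so they do not affect whether a set of facts is a model. This proves the second statement. For the first, close the set of individuals under chosen witnesses for the existential subconcepts of the TBox. This gives a countable set $\Delta_0$. Keep only the facts within $\Delta_0$. By induction, elements of $\Delta_0$ satisfy the same subconcepts of the TBox as before. All other elements become idle. The result is a submodel, so it equals $\mathcal I$. ∎

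*Proof of Proposition 1.* We treat both parts together.

$(\Leftarrow)$ Let $\alpha$ be valid in a frame $\mathfrak F$ as in the statement, with domain $W$. Choose $o_0$, $o_1$ and the $e_\beta$ as distinct elements of $W$ outside $\mathcal B$. Since $W$ is infinite, there is a surjection
$$(\mathsf p,\mathsf q,\mathsf c):W\to W\times W\times\{o_0,o_1\}$$
that agrees with the ABox. Let $\mathsf b_R(e)=o_1$ if $(\mathsf p(e),\mathsf q(e))\in R^{\mathfrak F}$, and $\mathsf b_R(e)=o_0$ otherwise. Let $\mathsf u(e)=o_0$ for all $e$. Choose $\mathsf s:W\to W$ arbitrarily in part 2, and such that $W=\{\mathsf s^n(o_0)\mid n\ge0\}$ in part 1.

Let $\mathcal I$ have domain $W$ and interpret the pointers by these functions. Interpret $\mathsf N$ and all markers by $W$, $\mathsf O_i$ by $\{o_i\}$, and $\mathsf{Goal}$ by $\{o_0\}$. This is a model. Indeed, the three inclusions with a top-level conjunct $\mathsf O_0$ on the left have right-hand sides that hold at $o_0$, and all other right-hand sides hold everywhere.

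Let $\mathcal J$ be a submodel. We have $\mathsf N^{\mathcal J}=W$, by induction along $\mathsf s$ in part 1 and by $\top\sqsubseteq\mathsf N$ in part 2. Since the pointers are functions, (19) forces $\mathcal J$ to contain all edges of $\mathcal I$. So $\mathit{In}$, $\mathit{Opt}_0$ and $\mathit{Opt}_1$ hold everywhere, and (19) and (20) give $\mathsf M_\gamma^{\mathcal J}\ne\emptyset$.

Suppose that $\mathsf{Clash}^{\mathcal J}=\emptyset$, and consider the valuation $A\mapsto\mathsf M_A^{\mathcal J}$ on $\mathfrak F$. We show by induction that every $x\in\mathsf M_D^{\mathcal J}$ satisfies $D$. This is immediate for $\top$, $\bot$, literals, conjunctions and $U$. The other cases are as follows.

- Let $D=D_0\sqcup D_1$. Some $e\in\mathsf S_D^{\mathcal J}$ has $\mathsf p(e)=x$. If $\mathsf c(e)=o_i$, then $x\in\mathsf M_{D_i}^{\mathcal J}$.
- Let $D=\exists R.C$. Some $e\in\mathsf S_D^{\mathcal J}$ has $\mathsf p(e)=x$ and $\mathsf q(e)\in\mathsf M_C^{\mathcal J}$. As there is no clash, $\mathsf b_R(e)=o_1$, so $(x,\mathsf q(e))\in R^{\mathfrak F}$.
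- Let $D=\forall R.C$ and $(x,y)\in R^{\mathfrak F}$. Some $e$ has $\mathsf p(e)=x$ and $\mathsf q(e)=y$. Then $\mathsf b_R(e)=o_1$, so $y\in\mathsf M_C^{\mathcal J}$.

Thus $\gamma$ holds somewhere, contradicting the validity of $\alpha$. Hence there is a clash, and (21) gives $\mathcal J=\mathcal I$. So $\mathcal I$ is minimal.

$(\Rightarrow)$ Let $\mathcal I$ be a minimal model with $\mathsf{Goal}^{\mathcal I}\neq\emptyset$. By Lemma 1, $\mathsf{Goal}(o_0)\in\mathcal I$. For each pointer $f$ and $d\in\mathsf N^{\mathcal I}$, choose an $f$-successor $f(d)\in\mathsf N^{\mathcal I}$. The ABox gives $d$ at most one $f$-successor, and we choose that one if it exists. Let
$$\mathcal J_0=\mathcal A_{\mathcal B}\cup\{\mathsf N(d),\,f(d,f(d))\mid d\in\mathsf N^{\mathcal I},\ f\text{ a pointer}\},\qquad W=\{d\in\mathsf N^{\mathcal I}\mid\mathsf u(d)=o_0\}.$$
The pointers are functional in $\mathcal J_0$, and $\mathit{In}^{\mathcal J_0}=W$. The set $W$ contains all individuals. By (21), its elements carry all markers in $\mathcal I$.

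For $x\in W$, the set $\mathcal J_0\cup\{\mathsf Z(x)\}\subsetneq\mathcal I$ satisfies every inclusion except possibly (20). By minimality it violates (20). So for $i=0,1$ there is $e_i(x)\in W$ with $\mathsf p(e_i(x))=x$ and $\mathsf c(e_i(x))=o_i$. The maps $e_0,e_1:W\to W$ are injective with disjoint ranges, so $W$ is infinite. In part 1 it is countable, by Lemma 2. Define a frame on $W$ by
$$R^{\mathfrak F}=\{(\mathsf p(e),\mathsf q(e))\mid e\in W,\ \mathsf b_R(e)=o_1\}\cap W^2.$$
It contains $\mathcal B$.

Suppose that $\gamma$ holds somewhere in $\mathfrak F$ under some valuation. Extend $\mathcal J_0$ by $\mathsf Z(o_0)$ and, whenever $x\in W$ satisfies a subconcept $D$ of $\gamma$, by the following facts:

- $\mathsf M_D(x)$;
- if $D=D_0\sqcup D_1$, the fact $\mathsf S_D(e_i(x))$ for one $i$ such that $x$ satisfies $D_i$;
- if $D=\exists R.C$ with $R\in\mathcal R$, the fact $\mathsf S_D(e)$ for one $e\in W$ such that $\mathsf p(e)=x$, $\mathsf b_R(e)=o_1$, and $\mathsf q(e)$ lies in $W$ and satisfies $C$.

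The result $\mathcal J$ is contained in $\mathcal I$ and has no $\mathsf{Clash}$ or $\mathsf{Goal}$ facts. It satisfies (19)–(21), and $\top\sqsubseteq\mathsf N$ if that inclusion is present. The tableau inclusions with $\mathsf S_D$ on the left hold because the pointers are functional and $o_0\ne o_1$. The inclusion for $\forall R.C$ applies only at an $R^{\mathfrak F}$-successor of an element satisfying $\forall R.C$. The one for $\forall U.C$ applies only within $W$, and only if all of $W$ satisfies $C$. The others hold directly by construction. So $\mathcal J$ is a proper submodel, a contradiction. Hence $\alpha$ is valid in $\mathfrak F$. ∎

### 5.2 From Second-Order Logic to Frames

That frame validity can simulate second-order logic is due to Thomason (1975). Kracht (1999) relates it to universal second-order theories. We need a variant that leaves the domain unchanged, and include a proof.

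**Lemma 3.** *Let $\varphi=\exists\bar P\,\forall\bar Q\,\psi$ be a sentence over a finite set $\mathcal R_0$ of binary relation symbols, where $\bar P,\bar Q$ are relation variables and $\psi$ is first-order with equality. There is an $\mathcal{ALC}^U$ concept $\alpha$ such that an infinite $\mathcal R_0$-frame satisfies $\varphi$ iff it can be expanded, by further relations, to a frame in which $\alpha$ is valid.*

*Proof.* We describe the conjuncts of $\alpha$, noting that a conjunction is valid iff each conjunct is. With a new role $\succ$, the first two are
$$\exists U.X\to\exists U.(X\sqcap\neg\exists{\succ}.X),$$
$$(\exists U.X\sqcap\exists U.Y)\to\exists U.\big((X\sqcap Y)\sqcup(X\sqcap\exists{\succ}.Y)\sqcup(Y\sqcap\exists{\succ}.X)\big).$$
Both are valid if $\succ$ is the converse of a strict well-order. Conversely, if they are valid, singleton valuations show that $\succ$ is irreflexive and relates any two distinct elements in some direction. In that case
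$$\mathit{One}(X)=\exists U.X\sqcap\neg\exists U.(X\sqcap\exists{\succ}.X)$$
holds iff $X$ is a singleton.

We can now express any sentence $\forall x_1\dots x_n\,\chi$ in which $\chi$ is a Boolean combination of formulas
$$x_i=x_j,\qquad R(x_i,x_j),\qquad\exists z\,\big(R_1(z,x_1)\wedge\dots\wedge R_n(z,x_n)\big).$$
Replace these by $\exists U.(X_i\sqcap X_j)$, $\exists U.(X_i\sqcap\exists R.X_j)$ and $\exists U.(\exists R_1.X_1\sqcap\dots\sqcap\exists R_n.X_n)$, respectively, to obtain $\chi'$. The sentence is true iff $\mathit{One}(X_1)\sqcap\dots\sqcap\mathit{One}(X_n)\to\chi'$ is valid.

By padding, assume that $\psi$ uses only the variables $x_1,\dots,x_k$ and that all relation variables have arity $k$. Take new roles $\pi_1,\dots,\pi_k$. Using the conjuncts $\exists\pi_i.\top$ and sentences of the above form, we require that each $\pi_i$ is a total function and that $e\mapsto\vec e=(\pi_1(e),\dots,\pi_k(e))$ is a bijection $W\to W^k$. For each of the finitely many quantifier-free $\mathcal R_0$-formulas $\eta(\vec x,\vec y)$ used below, we take a new role $S_\eta$ and require
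$$\forall e\,e'\,\vec x\,\vec y\ \Big(\bigwedge_i\big(\pi_i(e,x_i)\wedge\pi_i(e',y_i)\big)\to\big(S_\eta(e,e')\leftrightarrow\eta(\vec x,\vec y)\big)\Big).$$
Every infinite $\mathcal R_0$-frame has an expansion that meets all these requirements.

Represent each $Q\in\bar Q$ by a concept name $C_Q$. Represent each $P\in\bar P$ by the concept $C_P=\exists S_P.\top$, with a new unconstrained role $S_P$. Through the bijection, these concepts denote $k$-ary relations. Translate each subformula $\theta$ of $\psi$ to a concept $\theta^*$, preserving Boolean operators:

- an equality or $\mathcal R_0$-atom $\eta$ becomes $\exists S_\eta.\top$;
- an atom $Y(x_{i_1},\dots,x_{i_k})$ with $Y$ in $\bar P$ or $\bar Q$ becomes $\exists S_\eta.C_Y$, where $\eta$ is $\bigwedge_j y_j=x_{i_j}$;
- $\exists x_i\,\theta$ becomes $\exists S_\eta.\theta^*$, where $\eta$ is $\bigwedge_{j\neq i}y_j=x_j$.

By induction, $e$ satisfies $\theta^*$ iff $\vec e$ satisfies $\theta$. The last conjunct of $\alpha$ is $\psi^*$. The choice of the roles $S_P$ ranges over all values of $\bar P$, and the valuations range over all values of $\bar Q$. The lemma follows. ∎

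### 5.3 The Exact Degrees

To keep the TBoxes fixed, we pass a number $n$ through the assertions
$$\mathcal B_n=\{\mathsf{first}(c_0,c_0),\ \mathsf{last}(c_n,c_n)\}\cup\{\mathsf{succ}(c_i,c_{i+1})\mid i<n\}.$$
In a structure with a zero and a successor operation, let $\mathit{Link}$ state that $\mathsf{first}(x,x)$ implies $x=0$ and that $\mathsf{succ}(x,y)$ implies $y=x+1$. If the structure contains $\mathcal B_n$, this forces $c_n=n$.

*Proof of Theorem 3.* By Lemma 2, it suffices to consider domains contained in $\mathbb N$. The problem then asks whether there is a model satisfying the concept such that no proper subset of its facts is a model. Modelhood is arithmetical, so this is a $\Sigma^1_2$ statement.

For hardness, fix an arithmetical formula $\theta$ such that $L=\{n\mid\exists X\forall Y\,\theta(n,X,Y)\}$ is $\Sigma^1_2$-complete, with $X$ and $Y$ ranging over subsets of $\mathbb N$. Let $\varphi$ say that there are a set $X$ and graphs of a zero, a successor, an addition and a multiplication such that, for all sets $Y$:

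- the successor axioms, the recursion equations for $+$ and $\times$, and induction for $Y$ hold;
- $\mathit{Link}$ holds, and $\mathsf{last}(x,x)$ implies $\theta(x,X,Y)$ for all $x$.

The first condition characterizes the standard natural numbers. So $\varphi$ has a countably infinite model containing $\mathcal B_n$ iff $n\in L$. Take $\alpha$ from Lemma 3, put $\mathcal T_3=\mathcal T_\alpha$, and apply Proposition 1(1). ∎

*Proof of Theorem 4.* Let $\mathcal K$ and $C$ be an $\mathcal{ALCIO}$ instance with predicates $\bar P$, both read as first-order formulas. The instance is positive iff
$$\mathcal K(\bar P)\wedge\exists x\,C(x)\wedge\neg\exists\bar P'\,\big(\bar P'\subsetneq\bar P\wedge\mathcal K(\bar P')\big),$$
conjoined with the inequalities between individuals, has a model. This reduces MinModSat to SOSat.

For the converse we use the familiar second-order description of the cumulative hierarchy (see Väänänen 2001). Let $\sigma_0,\sigma_1,\dots$ effectively enumerate the second-order sentences. Let $\mathit{Sat}(x)$ be the first-order formula of set theory saying that $\sigma_x$ has a model. Let $\varphi$ say that there are binary relations $\in$ and $F$ with the following properties.

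1. The relation $\in$ is extensional and well-founded.
2. For every subset $Y$ of the domain and every $x$, some element has as its members exactly the members of $x$ that lie in $Y$.
3. $F$ is a function on the ordinals, and $z\in F(\beta)$ iff $z\subseteq F(\delta)$ for some $\delta\in\beta$. Every element is a member of some $F(\beta)$, and there is a non-zero limit ordinal.
4. $\mathit{Link}$ holds for $0=\emptyset$ and $x+1=x\cup\{x\}$, and $\mathsf{last}(x,x)$ implies $\mathit{Sat}(x)$ for all $x$.

The only second-order quantifiers in these conditions are the universal ones in (1) and (2). So $\varphi$ has the form required by Lemma 3.

By (1) and the Mostowski collapse, a model of $\varphi$ may be taken to be a transitive set $M$. By (2), $M$ contains all subsets of its elements. Induction then gives $F(\beta)=V_\beta$ for all $\beta<\lambda$, where $\lambda$ is the least ordinal outside $M$. Each such $V_\beta$ belongs to $M$ and hence to some $V_\delta$ with $\beta<\delta<\lambda$. So $\lambda$ is a limit ordinal above $\omega$, and $M=V_\lambda$. Conversely, every such $V_\lambda$ satisfies (1)–(3).

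With any structure, such a $V_\lambda$ contains all finitary relations on it, and its satisfaction relation for the subformulas of any given sentence. Hence $V_\lambda\models\mathit{Sat}(n)$ iff $\sigma_n$ has a model that belongs to $V_\lambda$. Every structure belongs to some such $V_\lambda$. So $\varphi$ has an infinite model containing $\mathcal B_n$ iff $\sigma_n\in$ SOSat. Take $\alpha$ from Lemma 3, put $\mathcal T_4=\mathcal T_\alpha\cup\{\top\sqsubseteq\mathsf N\}$, and apply Proposition 1(2). ∎

Since true second-order arithmetic reduces to SOSat, MinModSat for $\mathcal{ELI}$ lies outside the analytical hierarchy. Single instances can be independent of set theory.

**Corollary 2.** *One can construct an $\mathcal{ELI}$ KB that has a minimal model satisfying $\mathsf{Goal}$ iff the continuum hypothesis holds. If ZFC is consistent, it does not decide this instance.*

*Proof.* Apply the reduction to the sentence describing a complete ordered field in which every subset is countable or equinumerous with the field. The correctness of the reduction is provable in ZFC. ∎

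## 6 Minimal Models of Tuple-Generating Dependencies

A *tuple-generating dependency (TGD)* is a rule $\phi(\vec x,\vec y)\to\exists\vec z\,\psi(\vec x,\vec z)$ between conjunctions of atoms. It is *guarded* if one body atom contains all body variables. A minimal model of a database and a finite set of TGDs is a subset-minimal set of atoms that contains the database and satisfies the rules. Alviano, Morak and Pieris (2017) proved undecidability for guarded TGDs under the stable model semantics, and Di Stefano et al. (2025) lowered the arity to two. For minimal models, we obtain the exact degree.

**Corollary 3.** *It is $\Sigma^1_2$-complete to decide whether a given predicate is non-empty in some minimal model of a database and a finite set of TGDs. Hardness holds for a fixed set of guarded TGDs of arity at most two.*

*Proof.* In any model, closing the database under chosen witnesses for the rules gives a countable model. So minimal models are countable, and the upper bound follows as in Theorem 3.

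For hardness, start from $\mathcal T_3$. Replace a complex proper subconcept $D$ of a left-hand side by a new name $A_D$, and add $D\sqsubseteq A_D$. In a minimal model of the new KB, $A_D$ and $D$ have the same extension. Moreover, expanding an interpretation by $A_D:=D$ preserves and reflects both modelhood and containment. Thus the replacement does not change MinModSat on the ABoxes of our reduction.

After finitely many replacements, each left-hand side is a conjunction of concept names or has the form $\exists R.A$. Such inclusions are guarded TGDs of arity at most two. As the TBox is $\top$-free, idle elements play no role, and the two notions of minimal model agree. ∎

## 7 Conclusion

Under the unique name assumption, minimal model reasoning in $\mathcal{EL}$ is undecidable for a fixed TBox, even with one role name, and even without conjunction. Yet it has the finite model property and is semi-decidable, up to $\mathcal{ALCO}$. Adding inverse roles to $\mathcal{EL}$ raises the degree to $\Sigma^1_2$ for $\top$-free TBoxes, and a single occurrence of $\top$ raises it to that of second-order satisfiability.

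The two syntactic restrictions in Theorem 1 are met by different TBoxes. We do not know whether the problem remains undecidable when both are imposed at once. It also remains to be seen whether one role name suffices for Theorems 3 and 4.
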